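# A short convergence proof for empirical stochastic branch-and-bound

Claude

*Autonomous unpublished manuscript*

This article gives a two-paragraph proof of the convergence theorem of Xu and Nelson for the Empirical Stochastic Branch-and-Bound (ESB&B) algorithm. Suppose that the feasible region is finite, the replications of each solution are independent and identically distributed with a finite mean, and the sampling probabilities given the past are bounded away from zero. Then, almost surely, all but finitely many record sets are optimal singletons. The proof compares the sample means of two fixed solutions. It needs no convergence result for the subregion bounds, no limiting partition, and no error tolerance or minimum gap between objective values.

**Keywords:** Stochastic branch-and-bound, optimization via simulation, almost sure convergence

## 1. Introduction

When an objective function is available only through simulation, a search can be misled by a lucky observation of a poor solution or an unlucky observation of a good one. A convergence theorem for Discrete Optimization via Simulation (DOvS) guarantees that such mistakes eventually stop.

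Xu and Nelson (2013) proved a theorem of this kind for their Empirical Stochastic Branch-and-Bound (ESB&B) algorithm. Like the stochastic branch-and-bound method of Norkin *et al.* (1998), ESB&B keeps a partition of the feasible region and repeatedly splits its most promising member, the *record set*. Like the nested partitions method of Shi and Olafsson (2000), it judges a subregion by the solutions sampled from it. The theorem says that the record sets are eventually optimal singletons. Lu *et al.* (2021) build on this guarantee in their work on adaptive partitioning.

Two lines of argument are closest to ours. The first is the proof of Xu and Nelson, which is the only earlier proof of this theorem that we know. Most of it is spent showing that the estimated bound of every subregion converges to the best objective value in that subregion. The second concerns random search algorithms that report the solution with the best cumulative sample mean; see Andradóttir (1999), Pichitlamken and Nelson (2003), and, for local convergence, Hong and Nelson (2006). Preil and Krapp (2023) and Nozohour Yazdi and Zhao (2026) give short recent proofs of this type, both based on controlling the largest estimation error over all solutions. They treat other algorithms, but their reasoning can be adapted to ESB&B.

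Our proof needs neither of these intermediate results. A record set that recurs must be a singleton, so its bound is just one sample mean. The subregion that contains a given optimal solution has a bound at least as large as that solution's sample mean. It therefore suffices to take a limit in an inequality between two sample means.

The tools are not new. Combining infinite sampling with the strong law of large numbers is standard in the work just cited. We take the idea of examining recurrent record sets from Xu and Nelson, and it goes back to Norkin *et al.* (1998). Our contribution is to show that one inequality can replace everything between these two steps.

Section 2 describes the algorithm and proves the theorem. Section 3 compares the proof with the earlier arguments, and Section 4 concludes.

## 2. ESB&B

The DOvS problem is

$$
\max_{\mathbf{x}\in \mathrm{X}} \mu(\mathbf{x}), \tag{1}
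$$

where $\mathrm{X}$ is a finite non-empty set and $\mu(\mathbf{x})=\mathbf{E}[Y(\mathbf{x})]$. Write $\mathrm{X}^*$ for the set of optimal solutions. Xu and Nelson take $\mathrm{X}$ to be the integer points of a bounded convex set, but we do not need this structure.

Each solution $\mathbf{x}$ has a sequence of replications $Y_1(\mathbf{x}),Y_2(\mathbf{x}),\ldots$. These are independent copies of $Y(\mathbf{x})$, and the algorithm observes them in order. Let $\bar Y_k(\mathbf{x})$ be the average of those observed by the end of iteration $k$, with $\bar Y_k(\mathbf{x})=-\infty$ if there are none.

### 2.1. *The algorithm*

**ESB&B algorithm**

*Step 0. Initialization:* Start with $k=0$, the partition $\mathcal{P}_0=\{\mathrm{X}\}$, and the record set $R^0=\mathrm{X}$.

*Step 1. Partitioning:* If $|R^k|>1$, split $R^k$ into two or more disjoint non-empty subregions, which replace it in the partition. Otherwise change nothing. Call the resulting partition $\mathcal{P}_{k+1}$.

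*Step 2. Bounding:*

- *2.1. Solution sampling:* Select subregions of $\mathcal{P}_{k+1}$, including any just created, and draw solutions at random from each selected subregion.
- *2.2. Bound estimation:* Observe one or more new replications of every solution drawn. For each $A\in\mathcal{P}_{k+1}$, set

$$
\eta^{k+1}(A)=\max_{\mathbf{x}\in A}\bar Y_k(\mathbf{x}). \tag{2}
$$

*Step 3. Updating:* Let $R^{k+1}$ be any member of $\mathcal{P}_{k+1}$ that maximizes $\eta^{k+1}$. Increase $k$ by one and return to Step 1.

This description covers the algorithm of Xu and Nelson (2013, Section 2.2). They draw the sample allocation at the end of the preceding iteration, whereas we count that draw as part of Step 2.1, where it is first used. We omit their lower bounds, which do not affect the search. Our convention for unsimulated solutions makes Equation (2) agree with their maximum over the solutions sampled so far.

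As in their analysis, the sampler used within a subregion is required to have the following property. For some constant $\beta>0$, given the past and given that a subregion is selected, each of its solutions is drawn with probability at least $\beta$. Xu and Nelson use the MIX-D sampler and take this property, with $\beta=1/|\mathrm{X}|$, from Pichitlamken (2002). Uniform sampling also has it.

### 2.2. *Convergence*

We use one outside theorem, which the original proof also uses. The strong law of large numbers states that if $Z_1,Z_2,\ldots$ are independent and identically distributed with $\mathbf{E}|Z_1|<\infty$, then $(Z_1+\cdots+Z_n)/n\to\mathbf{E}[Z_1]$ almost surely (Durrett, 2019, Theorem 2.4.1). On a sample path where these averages converge, they converge along any sequence of sample sizes tending to infinity, so adaptively chosen sample sizes cause no difficulty.

The following is Theorem 1 of Xu and Nelson (2013), with its sampling hypothesis written out. The original also assumes finite variances, which the strong law does not require.

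**Theorem 1.** *Let $\mathrm{X}$ be finite, let $\mathbf{E}|Y(\mathbf{x})|<\infty$ for every $\mathbf{x}\in\mathrm{X}$, and run ESB&B as specified in Section 2.1. Suppose there is a constant $\alpha>0$ such that, at each iteration and given everything that precedes Step 2.1, each current subregion is selected with probability at least $\alpha$. Then, almost surely, there is a $k_0$ such that $R^k$ is a singleton contained in $\mathrm{X}^*$ for every $k\ge k_0$.*

**Proof.** Given the past, a solution $\mathbf{x}$ is drawn at each iteration with probability at least $\alpha\beta$. The probability that it is never drawn from iteration $j$ onward is therefore at most $(1-\alpha\beta)^m$ for every $m$, and hence is zero. This holds for every $j$ and $\mathbf{x}$, so almost surely every solution is drawn infinitely often. By the strong law, almost surely

$$
\lim_{k\to\infty}\bar Y_k(\mathbf{x})=\mu(\mathbf{x})\qquad\text{for all }\mathbf{x}\in\mathrm{X}. \tag{3}
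$$

Fix such a sample path and a solution $\mathbf{x}^*\in\mathrm{X}^*$. Let $R$ be any set that is the record set infinitely often. A set that has been split is never a subregion again, so $R$ is a singleton $\{\mathbf{x}\}$. Let $A_k$ be the member of $\mathcal{P}_{k+1}$ that contains $\mathbf{x}^*$. Whenever $R^{k+1}=\{\mathbf{x}\}$, Equation (2) and Step 3 give

$$
\bar Y_k(\mathbf{x})=\eta^{k+1}(R^{k+1})\ \ge\ \eta^{k+1}(A_k)\ \ge\ \bar Y_k(\mathbf{x}^*). \tag{4}
$$

Letting $k\to\infty$ along these iterations yields $\mu(\mathbf{x})\ge\mu(\mathbf{x}^*)$, so $R$ is an optimal singleton. Every other subset of $\mathrm{X}$ is thus the record set only finitely often, and the theorem follows because $\mathrm{X}$ has finitely many subsets. ■

The same comparison covers the solution that ESB&B reports on termination, which is one with the largest sample mean. If $\mathbf{x}$ has the largest sample mean infinitely often, then $\bar Y_k(\mathbf{x})\ge\bar Y_k(\mathbf{x}^*)$ infinitely often, and so $\mathbf{x}\in\mathrm{X}^*$.

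## 3. Evaluation

We first identify the steps that have been removed. We then show that the proof does not use them implicitly, by applying it in a setting where they fail.

### 3.1. *Comparison with earlier proofs*

All of the arguments begin with Equation (3), so we compare what comes after it.

Xu and Nelson next prove that

$$
\lim_{k\to\infty}\eta^{k+1}(A)=\max_{\mathbf{x}\in A}\mu(\mathbf{x})\qquad\text{for every subregion }A. \tag{5}
$$

To do so, they sort the solutions of $A$ into level sets of $\mu$, take half of the smallest gap between levels, and combine three random iteration thresholds in an $\epsilon$-argument. They then construct a limiting partition, so that a recurrent record set can be compared with fixed subregions to which Equation (5) applies.

In Inequality (4), only the two outer terms need to converge. This removes Equation (5) and its proof. It also removes the limiting partition, because $A_k$ may change with $k$.

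The shortest alternative that we can assemble from the later literature follows Nozohour Yazdi and Zhao (2026, Corollaries 4.1 and 4.2). One first passes from Equation (3) to

$$
\lim_{k\to\infty}\ \max_{\mathbf{x}\in\mathrm{X}}|\bar Y_k(\mathbf{x})-\mu(\mathbf{x})|=0. \tag{6}
$$

After setting aside the case $\mathrm{X}^*=\mathrm{X}$, one defines the smallest optimality gap and waits until the error in Equation (6) is below half of it. From then on, every solution with the best sample mean is optimal. To reach Theorem 1, one must still observe that the record set contains such a solution and that splitting eventually stops.

Our proof has no uniform error bound, gap, or case distinction, and no intermediate result about the best sample mean. Table 1 summarizes the comparison.

**Table 1.** Steps used after Equation (3)

| *Step* | *Xu and Nelson* | *Adapted best-mean proof* | *This article* |
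|---|---|---|---|
| Limit of a maximum, Equation (5) or (6) | Yes | Yes | No |
| Minimum gap and error tolerance | Yes | Yes | No |
| Limiting partition or count of splits | Yes | Yes | No |
| Intermediate result locating the best sample mean | Yes | Yes | No |
| Reduction to recurrent record sets, which are singletons | Yes | No | Yes |
| Comparison supplied by Step 3 | Yes | Yes | Yes |

### 3.2. *Illustration: convergence without convergent bounds*

The second paragraph of the proof uses Equation (3) only at $\mathbf{x}$ and $\mathbf{x}^*$. It therefore gives an exact condition for convergence when singleton record sets are always resampled.

**Proposition 1.** *Let $\mathrm{X}$ be finite and let $\mathbf{E}|Y(\mathbf{x})|<\infty$ for every $\mathbf{x}\in\mathrm{X}$. In place of the lower bounds $\alpha$ and $\beta$, assume that $R^k$ is sampled at iteration $k$ whenever it is a singleton. Then, outside an event of probability zero, the record sets are eventually optimal singletons if and only if some optimal solution is drawn infinitely often.*

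**Proof.** By the strong law, almost surely $\bar Y_k(\mathbf{x})\to\mu(\mathbf{x})$ for every $\mathbf{x}$ that is drawn infinitely often. Fix such a path, and suppose that some $\mathbf{x}^*\in\mathrm{X}^*$ is drawn infinitely often. If $\{\mathbf{x}\}$ is the record set infinitely often, then $\mathbf{x}$ is also drawn infinitely often. The second paragraph of the proof of Theorem 1 therefore applies with this $\mathbf{x}^*$.

Conversely, if the record sets are eventually optimal singletons, then one of them occurs infinitely often. Its element is drawn each time. ■

For example, let $\mathrm{X}=\{a,b\}$. Let $Y(a)$ equal $2$ always, and let $Y(b)$ equal $1$ or $-1$ with equal probability. Iteration 0 splits $\mathrm{X}$ and observes one replication of each solution. Suppose that only the record set is sampled afterward, as Proposition 1 allows. Then $R^k=\{a\}$ for all $k\ge1$, while the bound of $\{b\}$ stays at $1$ or $-1$ although $\mu(b)=0$. Equations (5) and (6) both fail, yet the argument based on Inequality (4) still applies.

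## 4. Conclusions

The convergence theorem for ESB&B on a finite feasible region follows from three facts. The sample mean of a solution that is drawn infinitely often converges, a set that has been split cannot return, and a singleton record set has a sample mean at least as large as that of an optimal solution. Convergence of the subregion bounds is not needed. Like the original theorem, the result is asymptotic and does not describe how the partitioning or sample allocation rule affects the size of $k_0$.
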